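# A Tight Quadratic Limit on Direct Models for Collective Classification with a Fixed Number of Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiang and Neville proposed a mixture that switches between two relational models node by node, and asked whether one direct model could do the same job. We take a direct model to be any joint model that is applied by clamping the observed labels and then sampling or maximizing, and we use their measure of error. Labels are binary, and the *advantage* of a classifier is one minus twice its error. If the best classifier has advantage $a$, the true model is known to have advantage at least $a^2$. We show that in the worst case no other model does much better. For a uniformly random labeled set of fixed size, with many labeled and many unlabeled nodes, there are label distributions on which every direct model has advantage at most $(\pi/2+o(1))a^2$ as $a\to0$. For a fixed number $t$ of direct models, combined by the same rule at every node, the worst-case advantage is $\Theta(\min\{a,\sqrt t\,a^2\})$. When nodes are labeled independently, we prove a weaker but still unbounded separation.

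## 1. INTRODUCTION

The best relational model for a test network depends on how many of its labels are observed. Xiang and Neville [15] traced this effect to propagation error and addressed it with a mixture whose weights vary with the labels available around each node. Their first open question is whether a direct model can replace the mixture.

They leave the term "direct model" informal. We read it as a single joint model, used in the way their component models are used: the observed labels are clamped and the others are inferred. Their error is the probability that the model assigns to the wrong label. This equals the expected Hamming error of a conditional sample.

The true distribution need not minimize this error. If the best classifier has error $e$, the classical guarantee for the true distribution is $2e(1-e)$ [4, 7], which squares the advantage. One might expect to recover the loss by changing the model, for example by lowering its temperature or training it discriminatively. This works when the labels are independent, and when only one label is missing. We show that it fails in general, even with arbitrary cliques, unlimited computation and knowledge of the true distribution.

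Our results are for binary labels.

- On disjoint edges, with nodes labeled independently at rate $p$, every direct model can have $(1+p)/(1+p^2)$ times the limiting error of the mixture of [15] with suitably chosen components (Proposition 2).
- With a fixed number of labels, squaring the advantage is unavoidable in the worst case, up to a factor that tends to $\pi/2$ for small advantages. Combining $t$ models by a common rule gains only a factor of order $\sqrt t$. This holds whenever the labeled and unlabeled sets are both large enough (Theorem 1).
- Under independent labeling, the ratio of advantages is unbounded at every rate $p\in(0,1)$. For suitable rates near 1, the gap is polynomial with any exponent below $1+1/\sqrt2$ (Theorem 2).

The main difficulty is that a model can be tailored to the label distribution, and has more degrees of freedom than our construction has random bits. A plain union bound over models therefore fails. We show instead that the *wrong* answers of a model have a short approximate description.

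## 2. BACKGROUND

### 2.1 Collective Classification and Its Error

Fix a network with node set $V$, $|V|=n$, together with its attributes. The labeling $y\in\{\pm1\}^V$ has distribution $P$. Independently of $y$, we draw a uniform target node $i$ and a labeled set $L\subseteq V\setminus\{i\}$, in one of two ways.

- With a *fixed count* $m$, the set $L$ is uniform among sets of size $m$. This is the protocol of Algorithm 1 in [15].
- With *independent labeling* at rate $p$, each node other than $i$ belongs to $L$ independently with probability $p$.

A classifier sees $(L,y_L)$ and produces a possibly random prediction $\hat y$. We write
$$\mathrm{Error}=\Pr(\hat y_i\ne y_i),\qquad \mathrm{Adv}=1-2\,\mathrm{Error}=\mathbb E[y_i\hat y_i].$$
For a fixed count and $\hat y\sim Q(\cdot\mid y_L)$, this error is the expectation of Equation (3) of [15] for the model $Q$. The largest advantage of any classifier is
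$$a=\mathbb E|u|,\qquad\text{where } u=\mathbb E[y_i\mid i,L,y_L].$$

### 2.2 Direct Models and Committees

A *ranking* is a total order on all of $\{\pm1\}^V$. Its *completion* of $y_L$ is the first labeling that agrees with $y_L$. A *direct model* is a random ranking, independent of $(y,L,i)$, that predicts its completion. Let $d$ be the largest advantage of a direct model. The model may depend on $P$ and on $m$ or $p$.

This definition includes MAP inference with any score function, with ties broken by a fixed or random order. It also includes conditional sampling, by the standard random-utility representation [11, 16] in part (i) below.

**LEMMA 1.** *(i) For every distribution $Q$ there is a direct model whose completion has law $Q(\cdot\mid y_L)$ whenever $Q(y_L)>0$.*

*(ii) Fix a ranking, a set $S\subseteq V$, and the observed nodes and labels outside $S$. There is a ranking of $\{\pm1\}^S$ that gives the same completion on $S$ for every observation inside $S$.*

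PROOF. (i) Give each labeling $z$ an independent exponential variable of rate $Q(z)$. Sort in increasing order, with labelings of probability zero last. The minimum over a set $B$ with $Q(B)>0$ is attained at $z\in B$ with probability $Q(z)/Q(B)$.

(ii) Rank each $v\in\{\pm1\}^S$ by the position of its first extension to $V$ that agrees with the outside observations. □

Suppose the network consists of independent copies of one community and labeling is independent. The observations outside the target's community are then independent of everything inside it. By (ii), $d$ has the same value as for a single copy, and clearly so does $a$.

A *committee of size $t$* consists of $t$ rankings, with completions $z^1,\dots,z^t$. After seeing $(L,y_L)$ it chooses any rule $\Phi:\{\pm1\}^t\to\{\pm1\}$ and predicts $\hat y_i=\Phi(z^1_i,\dots,z^t_i)$ at every node. The rankings and the choice may be randomized. Committees include majority votes, as well as choosing or averaging models according to any statistic of the observation.

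Let $d_t$ be the largest advantage of a committee of size $t$. Then $d\le d_1\le d_t\le a$, and by averaging all these maxima are attained without randomization.

The rule $\Phi$ must be the same at every node. With unrestricted node-by-node weights, a mixture of the two constant models would reproduce every classifier.

## 3. A COMPARISON OF DIRECT MODELS AND LOCAL MIXTURES

### 3.1 How much advantage can always be kept?

The following guarantees are the ones we will match. The first is classical [4, 7]. The second uses the familiar majority of posterior samples [10].

**PROPOSITION 1.** *For every $P$ and either labeling protocol,*
$$d\ge a^2,\qquad d_t\ge\tfrac1{16}\min\{a,\sqrt t\,a^2\}.$$

PROOF. Sampling from $P(\cdot\mid y_L)$ has advantage $\mathbb Eu^2\ge a^2$.

Let $t'=2h+1$ be the largest odd integer at most $t$, so that $t'\ge t/2$. The majority of $t'$ independent signs of mean $u$ has mean $g(u)$, where $g$ is odd and
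$$g'(u)=t'\binom{2h}{h}4^{-h}(1-u^2)^h .$$
We have $\binom{2h}{h}4^{-h}\ge(4h+1)^{-1/2}$, and $(1-u^2)^h\ge1/2$ for $|u|\le t^{-1/2}$. Hence $g(u)\ge\frac14\min\{\sqrt t\,u,1\}$ on $[0,1]$. Since $\mathbb E[|u|\,\mathbf 1\{|u|\ge a/2\}]\ge a/2$, the majority has advantage $\mathbb E[u\,g(u)]\ge\frac a2\,g(\frac a2)$, which gives the bound. □

### 3.2 Why can a local mixture beat every direct model?

The mixture of [15] runs a Gibbs sampler. At node $i$ it uses a high propagation model with probability $\lambda_i=\exp\{-\tau\max(\hat\kappa_i-\kappa_0,0)\}$, and a low propagation model otherwise. Here $\hat\kappa_i$ is a sum of interaction strengths over the unlabeled neighbors of $i$. The mixture can therefore prefer one labeling when a neighbor is hidden, and a different one when that neighbor is revealed with its predicted label. A ranking cannot do this.

**PROPOSITION 2.** *For each $p\in(0,1)$ there is a distribution on the labels of one edge with the following property. On any number of independent copies, under independent labeling at rate $p$, every direct model has error at least*
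$$\frac{1+p}{2(1+2p)}.$$
*The mixture of [15], with a suitable homophily model and a suitable independent model as components, has error arbitrarily close to*
$$\frac{1+p^2}{2(1+2p)}.$$

PROOF. It suffices to consider one edge. An attribute distinguishes its endpoints 1 and 2. Put $x=p/(1+2p)<1/3$ and
$$P(+,+)=P(-,-)=\tfrac{1-x}2,\qquad P(+,-)=x .$$

Take components proportional to $e^{\beta y_1y_2}$ and $e^{\beta(y_1-y_2)}$, with $\tau=1$ and $\kappa_0=0$. If the neighbor of $i$ is labeled, then $\hat\kappa_i=0$. Otherwise $\hat\kappa_i$ is a positive multiple of $\beta$. As $\beta\to\infty$, the mixture copies a labeled neighbor and otherwise predicts $(+,-)$. Its error tends to $px+(1-p)(1-x)/2$, which is the second value.

Now take any ranking. Suppose $(+,-)$ is first. With the neighbor hidden, the error is $(1-x)/2$. With the neighbor labeled, the ranking errs at node 2 when $y=(+,+)$ and at node 1 when $y=(-,-)$. So its error is at least $(1-x)/2$.

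If another labeling is first, the error with the neighbor hidden is at least $1/2$. With the neighbor labeled, no classifier has error below $x$. So the error is at least $px+(1-p)/2$. Both lower bounds equal the first value. □

## 4. ERROR ANALYSIS OF COLLECTIVE INFERENCE USING RANKINGS

To obtain a large gap we let $P$ be uniform on a random collection of labelings, so that a list of several candidates agrees with a typical observation. The best classifier takes a vote over this list. We will show that a ranking either picks the true candidate or gives an answer nearly uncorrelated with it.

### 4.1 A uniform bound over rankings

We start with a counting fact. It is the hypergraph form of the known observation that an acyclic orientation is determined by its out-degrees (see [9]).

**LEMMA 2.** *Let $B_1,\dots,B_M$ be nonempty subsets of a set $W$ of size $w$. As the total order on $W$ varies, the sequence of first elements of $B_1,\dots,B_M$ takes at most $\binom{M+w}{w}$ values.*

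PROOF. It suffices to show that the sequence is determined by how often each element occurs in it. Suppose two orders give sequences $(v_j)$ and $(v'_j)$ with the same counts. Let $\mathrm{pos}$ denote position in the first order. Then $\mathrm{pos}(v_j)\le\mathrm{pos}(v'_j)$ for every $j$, and the two sides have equal sums. Hence $v_j=v'_j$ for every $j$. □

Let $\Omega=\{\pm1\}^k$. For $y\in\Omega$ and an $r$-element set $U\subseteq[k]$, define the punctured subcube
$$B(y,U)=\{z\in\Omega: z\ne y,\ z=y\text{ outside }U\}.$$
For a ranking $\sigma$ of $\Omega$, the *rival* $\sigma(y,U)$ is the first element of $B(y,U)$. When the labels in $U$ are hidden, the completion is either $y$ or its rival.

Given a function $\psi$ with values in $[-1,1]$ and rankings $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_t)$, put
$$F_{\boldsymbol\sigma}(y)=\mathbb E_U\,\psi\big(y,U,\sigma_1(y,U),\dots,\sigma_t(y,U)\big),$$
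where $U$ is a uniform $r$-set. Let $\bar F_{\boldsymbol\sigma}$ be the mean of $F_{\boldsymbol\sigma}$ over $\Omega$.

**LEMMA 3.** *Fix $r,t\ge1$ and $c>0$. There is a sequence $\varepsilon_k\to0$ such that for every $\psi$, every $N\ge c2^k$, and independent uniform $Y_1,\dots,Y_N\in\Omega$,*
$$\mathbb E\max_{\boldsymbol\sigma}\Big|\frac1N\sum_{j=1}^NF_{\boldsymbol\sigma}(Y_j)-\bar F_{\boldsymbol\sigma}\Big|\le\varepsilon_k .\tag{1}$$

PROOF. Norms are in $L^2$ of the uniform measure on $\Omega$. Fix an integer $q\ge1$ and $\eta\in(0,1/4)$. All estimates below are uniform in $\psi$ and $N$.

A *scheme* consists of a set $W\subseteq\Omega$ and, for each $y$, a list of either zero or $q$ sets $U$ of size $r$ with $B(y,U)\subseteq W$. Given a scheme, let $G_{\boldsymbol\sigma}(y)$ be the average of $\psi(y,U,\sigma_1(y,U),\dots,\sigma_t(y,U))$ over the list of $y$. Set it to zero if the list is empty.

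*A random scheme approximates $F_{\boldsymbol\sigma}$.* Put each point in $W$ independently with probability $\eta$. For each $y$, independently draw a uniform sequence of $\lfloor k/r\rfloor$ disjoint $r$-sets. List the first $q$ of them that satisfy $B(y,U)\subseteq W$, if there are that many.

Disjoint sets $U$ give disjoint punctured subcubes. So, given the sequence, the events $B(y,U)\subseteq W$ are independent, each with probability $\eta^{2^r-1}$. In particular, their indicators are independent of the sequence. Thus the list is empty with probability $o(1)$ as $k\to\infty$. Conditional on being nonempty, it is a uniform sequence of $q$ disjoint $r$-sets.

Any two of these sets are within total variation distance $r^2/k$ of an independent uniform pair. Therefore, for each fixed $\boldsymbol\sigma$ and all large $k$,
$$\mathbb E\|G_{\boldsymbol\sigma}-F_{\boldsymbol\sigma}\|^2\le\frac1q+\frac{2r^2}k+o(1)\le\frac2q .$$
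Call a scheme *good for $\boldsymbol\sigma$* if
$$|W|\le4\eta2^k\quad\text{and}\quad\|G_{\boldsymbol\sigma}-F_{\boldsymbol\sigma}\|^2\le8/q .$$
By Markov's inequality, the random scheme is good with probability at least $1/2$.

*Few approximations are needed.* Put $I=tk2^k$. There are fewer than $2^I$ tuples $\boldsymbol\sigma$. Drawing $I$ independent schemes and applying a union bound, we can fix $I$ schemes among which every $\boldsymbol\sigma$ has a good one. Choose one for each $\boldsymbol\sigma$, and let $\mathcal G$ be the set of resulting functions $G_{\boldsymbol\sigma}$.

For a fixed scheme, $G_{\boldsymbol\sigma}$ is determined by the first elements, under each of the $t$ rankings, of at most $q2^k$ subsets of $W$. Lemma 2 and the inequality $\binom{M+w}w\le(e(1+M/w))^w$ give
$$\log|\mathcal G|\le\log I+4\eta t2^k\log\Big(e\Big(1+\frac q{4\eta}\Big)\Big).$$

*Passing to the sample.* The class $\mathcal G$ does not depend on the $Y_j$. By Hoeffding's lemma, the expected largest deviation of a sample mean from its uniform mean over $\mathcal G$ is at most $\sqrt{2\log(2|\mathcal G|)/N}$.

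Let $\rho(y)=2^k|\{j:Y_j=y\}|/N$. By Cauchy–Schwarz, the corresponding deviation for $F_{\boldsymbol\sigma}-G_{\boldsymbol\sigma}$ is at most $\|\rho-1\|\sqrt{8/q}$, simultaneously for all $\boldsymbol\sigma$. Also $\mathbb E\|\rho-1\|^2\le2^k/N\le1/c$. The left side of (1) is therefore at most
$$\sqrt{\frac8{qc}}+\sqrt{\frac{8\eta t}c\log\Big(e\Big(1+\frac q{4\eta}\Big)\Big)}+o(1).$$
Taking $q$ large and then $\eta$ small makes the first two terms arbitrarily small. □

### 4.2 Random label distributions

Let $Y_1,\dots,Y_N$ be independent uniform labelings of $V$, which we call the *code*. Let $P$ be their empirical distribution. Then $a$, $d$ and $d_t$ are functions of the code. In particular, the best model is chosen after the code is known.

For $\ell>0$, let $K_\ell=1+\mathrm{Poisson}(\ell)$ and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Define
$$A(\ell)=\mathbb E\frac{|\xi_1+\dots+\xi_{K_\ell}|}{K_\ell},\qquad D(\ell)=\mathbb E\frac1{K_\ell}=\frac{1-e^{-\ell}}\ell .$$

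**PROPOSITION 3.** *Use a fixed count $m$. Suppose that $m\to\infty$, $n-m\to\infty$ and $N2^{-m}\to\ell\in(0,\infty)$. Then, in probability over the code and for each fixed $t$,*
$$a\to A(\ell),\qquad d\to D(\ell),\qquad \big(d_t-\sqrt t\,D(\ell)\big)_+\to0 .$$

PROOF. Write $y=Y_J$ with $J$ uniform. Let $\Lambda=\{j:Y_{j,L}=y_L\}$ and $K=|\Lambda|$. Given the code and the observation, $J$ is uniform on $\Lambda$. Averaging over the code, $K-1$ is $\mathrm{Binomial}(N-1,2^{-m})$. Given $L$ and $\Lambda$, the entries of the code outside $L$ are independent uniform signs.

Put $H=\mathbb E[1/K\mid\text{code}]$. The preceding facts give $\mathbb Ea\to A(\ell)$ and $\mathbb EH\to D(\ell)$. Moreover,
$$a=\frac1N\,\mathbb E_{L,i}\sum_{v\in\{\pm1\}^L}\Big|\sum_{j:Y_{j,L}=v}Y_{j,i}\Big|,\qquad H=\frac1N\,\mathbb E_L\big|\{Y_{j,L}:j\le N\}\big| .$$
Replacing one $Y_j$ changes either quantity by at most $2/N$. By the Efron–Stein inequality, $a\to A(\ell)$ and $H\to D(\ell)$ in probability.

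Fix $r$. Let $U$ be a uniform $r$-subset of $V\setminus L$, and set $S=L\cup U$ and $k=m+r$. Write $\langle v,v'\rangle=\frac1r\sum_{i\in U}v_iv'_i$. For a given code, the advantage of a classifier is the mean of $\langle y,\hat y\rangle$. Define
$$X=\sum_{j,j'\in\Lambda,\ j\ne j'}|\langle Y_j,Y_{j'}\rangle|,\qquad R_1=\mathbb E[X/K\mid\text{code}] .$$
Given $L$, $U$ and $\Lambda$, each term of $X$ has mean at most $r^{-1/2}$. Hence
$$\mathbb ER_1\le N2^{-m}r^{-1/2}.\tag{2}$$

Take any deterministic committee. Say that it *hits* if $y_S\in\{z^1_S,\dots,z^t_S\}$, and *misses* otherwise. We bound the contribution of each event to the advantage.

*Hits.* Condition on the code, $L$, $U$ and $y_L$. This fixes the completions and $\hat y$. Let $T\subseteq\Lambda$ be the set of values of $J$ that give a hit. The labelings indexed by $T$ have at most $t$ distinct restrictions to $U$, and each repetition adds at least 1 to $X$. So $|T|\le t+X$. By Cauchy–Schwarz,
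$$\frac1K\sum_{j\in T}\langle Y_j,\hat y\rangle\le\frac{\sqrt{|T|+X}}K\le\frac{\sqrt{t+2X}}K\le\frac{\sqrt t+X}K .$$
Hits therefore contribute at most $\sqrt t\,H+R_1$.

*Misses.* Condition on $S$. Then $U$ is a uniform $r$-subset of $S$, and nothing outside $S$ is observed. By Lemma 1(ii), the completions on $S$ come from rankings $\sigma_1,\dots,\sigma_t$ of $\{\pm1\}^S$ that do not depend on $U$ or $y$. On a miss, each completion on $S$ is the rival of $y_S$.

For each rule $\Phi$, let $F^\Phi_{\boldsymbol\sigma}$ be the function of Section 4.1 for
$$\psi(y,U,v^1,\dots,v^t)=|\langle y,\Phi(v^1,\dots,v^t)\rangle| ,$$
with $\Phi$ applied coordinatewise. These functions are nonnegative. So, however the committee chooses its rule, misses contribute at most
$$R_2=\mathbb E_S\sum_\Phi\max_{\boldsymbol\sigma}\frac1N\sum_jF^\Phi_{\boldsymbol\sigma}(Y_{j,S}).$$

To bound $\bar F^\Phi_{\boldsymbol\sigma}$, let $y_S$ be uniform on $\{\pm1\}^S$. Given $U$, the completions are independent of $y_U$. Hence $|\langle y,\Phi(z^1,\dots,z^t)\rangle|$ has mean at most $r^{-1/2}$. The completions differ from the rivals only on a hit, which now has probability at most $t2^{-r}$. Thus $\bar F^\Phi_{\boldsymbol\sigma}\le r^{-1/2}+t2^{-r}$.

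For each $S$, the restrictions $Y_{j,S}$ are independent and uniform. Lemma 3 with $c=\ell2^{-r-1}$ gives, for large $m$,
$$\mathbb ER_2\le2^{2^t}\big(r^{-1/2}+t2^{-r}+\varepsilon_k\big).\tag{3}$$

Neither $R_1$ nor $R_2$ depends on the committee, so
$$d_t\le\sqrt t\,H+R_1+R_2.\tag{4}$$
In the other direction, sampling from $P(\cdot\mid y_L)$ gives
$$d\ge\mathbb E\Big[\frac1{K^2}\sum_{j,j'\in\Lambda}\langle Y_j,Y_{j'}\rangle\ \Big|\ \text{code}\Big]\ge H-R_1.\tag{5}$$
The quantities $d$, $d_t$ and $H$ do not depend on $r$. Letting $m\to\infty$ and then $r\to\infty$ in (2)–(5) gives $\mathbb E(d_t-\sqrt tH)_+\to0$. Since $d\le d_1$, it also gives $\mathbb E|d-H|\to0$. □

The proof shows that the true model is asymptotically the best direct model for these distributions. For example, at $\ell=4$ the best classifier has limiting error about $0.307$, while the best direct model has limiting error about $0.377$.

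### 4.3 The quadratic limit

**THEOREM 1.** *There is a function $C:(0,1)\to(0,6]$, with $C(\alpha)\to\pi/2$ as $\alpha\to0$, for which the following holds. Fix $\alpha\in(0,1)$, $t\ge1$ and $\varepsilon>0$. Whenever $m$ and $n-m$ are both large enough, there is a distribution $P$ on $\{\pm1\}^n$ such that, at fixed count $m$,*
$$|a-\alpha|\le\varepsilon,\qquad d\le C(\alpha)\,\alpha^2+\varepsilon,\qquad d_t\le C(\alpha)\sqrt t\,\alpha^2+\varepsilon .$$

PROOF. A sum of $K$ independent uniform signs has second moment $K$ and fourth moment at most $3K^2$. By Hölder's inequality, its mean absolute value lies between $\sqrt{K/3}$ and $\sqrt K$. So for any random $K\ge1$ independent of the signs, Jensen's inequality gives
$$(3\,\mathbb EK)^{-1/2}\le\mathbb E\frac{|\xi_1+\dots+\xi_K|}K\le\big(\mathbb E[1/K]\big)^{1/2}.\tag{6}$$

The function $A$ is continuous and tends to 1 as $\ell\to0$. By (6) it tends to 0 as $\ell\to\infty$. Choose $\ell$ with $A(\ell)=\alpha$ and put $C(\alpha)=D(\ell)/\alpha^2$. Proposition 3 with $N=\lceil\ell2^m\rceil$ supplies $P$.

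We have $D(\ell)\le2/(1+\ell)$, and (6) gives $\alpha^2\ge1/(3(1+\ell))$. Hence $C(\alpha)\le6$, and $\ell\to\infty$ as $\alpha\to0$. In that limit $\ell D(\ell)\to1$. The central limit theorem gives $\sqrt\ell\,A(\ell)\to\sqrt{2/\pi}$, with uniform integrability following from $\mathbb E[\ell/K_\ell]\le1$. Thus $C(\alpha)\to\pi/2$. □

Together with Proposition 1 and $d_t\le a$, this determines the worst-case advantage of a committee up to absolute constants: it is $\Theta(\min\{a,\sqrt t\,a^2\})$. Keeping a constant fraction of the best advantage can therefore require $\Omega(1/a^2)$ models, even if all of them are designed with full knowledge of $P$ and $m$.

## 5. INDEPENDENT LABELING

The distributions in Theorem 1 are tuned to the number of observed labels. We now show that an unbounded separation survives when this number fluctuates. The networks consist of communities whose size does not grow with the network.

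**THEOREM 2.** *Use independent labeling at rate $p$, and let $\varepsilon>0$. Each statement below holds for some distribution on a finite community, and for any number of independent copies of it.*

*(i) For every $p\in(0,1)$, we can have $d<\varepsilon a$.*

*(ii) For every $\gamma\in[1,1+1/\sqrt2)$ there is $p\in(0,1)$ for which we can have $d<\varepsilon a^\gamma$.*

PROOF. By Section 2.2 it suffices to consider one community, with $k$ nodes. We use a random code of size $N$. Let $f_m$ be the $\mathrm{Binomial}(k-1,p)$ probabilities, and let $a(m)$ and $d(m)$ be the values at fixed count $m$. Then
$$a=\sum_mf_m\,a(m),\qquad d\le\sum_mf_m\,d(m).$$

(i) Fix $\theta\in(1,\sqrt2)$ and let $x\in(p,1)$ solve $\frac{x(1-p)}{(1-x)p}=\theta$. Put $m_0=\lfloor xk\rfloor$ and $N=2^{m_0}$. The ratio
$$\frac{f_{m-1}}{f_m}=\frac{m(1-p)}{(k-m)p}$$
is at most $\theta$ for $m\le m_0$ and at least $\theta$ for $m>m_0$. So for every integer $s$, the ratio $f_{m_0-s}/f_{m_0}$ is at most $\theta^s$. It tends to $\theta^s$ as $k\to\infty$.

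At count $m=m_0-s$ we have $N2^{-m}=2^s$ and $\mathbb E[1/K]\le2^{-s}$. By (6),
$$0\le\mathbb E\,d(m)\le\mathbb E\,a(m)\le\min\{1,2^{-s/2}\}.$$
This bound is summable against $\theta^s$. Proposition 3 and dominated convergence give
$$\lim_{k\to\infty}\frac{\mathbb Ea}{f_{m_0}}=\sum_{s\in\mathbb Z}\theta^sA(2^s),\qquad \limsup_{k\to\infty}\frac{\mathbb Ed}{f_{m_0}}\le\sum_{s\in\mathbb Z}\theta^s\min\{1,2^{-s}\}.$$
As $\theta\uparrow\sqrt2$, the second sum stays bounded. The first tends to infinity, because $A(2^s)\ge(6\cdot2^s)^{-1/2}$ for $s\ge0$. Hence $\mathbb E[\varepsilon a-d]>0$ for suitable $\theta$ and $k$, and some code has $d<\varepsilon a$.

(ii) Fix $\nu>0$ and put $p=1-\nu/k$ and $N=2^k$. As $k\to\infty$, the number $r$ of unlabeled nodes converges in law to $1+\mathrm{Poisson}(\nu)$.

Fix $r$, let $U=V\setminus L$, and take $\psi(y,U,v)=\langle y,v\rangle$. The completion $z$ of a ranking $\sigma$ satisfies
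$$\langle y,\sigma(y,U)\rangle\le\langle y,z\rangle\le\langle y,\sigma(y,U)\rangle+2\cdot\mathbf 1\{z=y\}.$$
For uniform $y$ the middle term has mean zero, so $\bar F_\sigma\le0$. Lemma 3 then gives
$$\mathbb E\,d(k-r)\le\varepsilon_k+2\,\mathbb E\max_\sigma\Pr(z=y\mid\text{code}).$$

For a given $U$, a ranking selects one point in each of $2^{k-r}$ subcubes. The last expectation is therefore at most $2^{-r}\,\mathbb EZ$, where $Z$ is the largest multiplicity in the code among the $2^r$ points of a fixed subcube. Each multiplicity is $\mathrm{Binomial}(N,1/N)$, so $\mathbb E2^Z\le2^re$. Hence $\mathbb EZ\le r+2$.

On the other hand, $\mathbb EK\le1+2^r$, so (6) gives $\mathbb E\,a(k-r)\ge(6\cdot2^r)^{-1/2}$. Averaging both estimates over $r$,
$$\limsup_{k\to\infty}\mathbb Ed\le\Big(3+\frac\nu2\Big)e^{-\nu/2},\qquad \liminf_{k\to\infty}\mathbb Ea\ge\frac{e^{-\nu(1-1/\sqrt2)}}{\sqrt{12}} .$$
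Since $\gamma(1-1/\sqrt2)<1/2$, taking $\nu$ and then $k$ large gives $\mathbb Ed<\varepsilon(\mathbb Ea)^\gamma\le\varepsilon\,\mathbb E[a^\gamma]$. So some code has $d<\varepsilon a^\gamma$. □

## 6. RELATED WORK

The bound $2e(1-e)$ is due to Cover and Hart [4]. Haussler, Kearns and Schapire [7] compared posterior sampling with Bayes prediction. Opper and Haussler [10] computed the gap for the perceptron and studied votes of posterior samples. Grünwald and Langford [6] showed that particular misspecified Bayesian models can classify badly. These results analyze given priors or families of priors. Our bounds hold for the best of all priors, chosen with knowledge of the truth.

The closest lower bounds concern proper learning. Daniely and Shalev-Shwartz [5] found multiclass problems that no proper learner solves, and Asilis, Høgsgaard and Velegkas [1] extended this to finite aggregations of proper learners. Bousquet et al. [2] studied the logarithmic cost of properness for binary labels. Jafar, Asilis and Dughmi [8] ruled out local regularizers for a transductive multiclass problem by forcing a cycle of preferences. Proposition 2 rests on a conflict of the same general kind. In those works, the hypotheses being selected belong to the class being learned. Our rankings range over all $2^n$ labelings, so properness places no restriction on them.

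Under a continuous proper scoring rule, incoherent forecasts of finitely many events are dominated by coherent ones [12]. The error of [15] is linear in the predicted probability, so it is not a proper score. Recent work on masked prediction asks how well conditional predictions determine or encode a joint distribution under logarithmic loss [3, 17]. We study the reverse direction, from a joint model to its predictions.

Graphical models are often trained for the prediction loss [13, 14]. Our bounds apply to any such training when prediction is by exact clamped MAP inference or conditional sampling.

## 7. CONCLUSIONS AND FUTURE WORK

Under the error of [15], a single clamped joint model cannot always replace the local mixture. For a fixed label count, the classical guarantee for the true model is also the best worst-case guarantee for any direct model, up to a constant factor in advantage.

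The results have three limits. First, they concern sampling and MAP inference. Rounding the true marginals attains the best advantage, and our theorems show that this step cannot in general be absorbed into the model. Second, the unbounded separations are from the best classifier. For the particular weights of [15], we proved only the constant separation of Proposition 2, with components set by hand. Third, the hard distributions are unstructured, and our proof needs very large networks.

Three questions remain open. What is the exact constant for small advantages, between 1 and $\pi/2$? What is the exact exponent under independent labeling, between $1+1/\sqrt2$ and 2? Does an unbounded separation occur when the true distribution is a pairwise Markov network?
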